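# An Elementary Proof of Convergence for Optimistic Agents with Stochastic Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunehag and Hutter introduced environments assembled from stochastic laws and gave an asymptotic optimality theorem for the resulting optimistic agent. Their argument rests on the Blackwell-Dubins theorem about merging of opinions on the infinite future. We give a short, self-contained proof that compares predictions only one step ahead, using a telescoping sum and the Bellman equation. The original argument tacitly assumes that the laws remain accurate when multiplied together. We show that the theorem is false without such a condition and prove it under the weakest one that argument could use. For dominant laws, the same inequalities give an error bound linear in the number of laws.

**Keywords:** reinforcement learning, laws, optimism, merging

## 1 Introduction

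Optimism is one of the simplest ways to make a general reinforcement learning agent explore [9, 10, 11]. In [12], Sunehag and Hutter build the agent's hypotheses from finitely many stochastic laws, each predicting certain features in certain contexts. Their main result [12, Theorem 2] says that the agent's value almost surely approaches the optimal value.

Their proof applies the Blackwell-Dubins theorem [1] to one environment per law. It then asserts that the whole generated class, which is typically infinite, merges uniformly with the truth, and finishes with a lemma from [10]. The earlier proof for finite classes of environments [9] also goes through martingale convergence and merging on the infinite future.

We observe that this machinery is unnecessary. The Bellman equation asks only for accurate predictions of the next observation. One step ahead, the infinite class offers just finitely many products of laws, and the errors of each law are controlled by a telescoping sum. Our proof uses no merging theorem, martingale convergence theorem or Radon-Nikodym theorem, and no lemma from earlier work.

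The statement needs one correction. Read literally, the hypotheses of [12] constrain only the marginal predictions of the laws, and on that reading the theorem is false (Example 1). We make the missing condition explicit and show that it excludes no case in which the original argument is valid.

The individual techniques are known. The conclusion of Step 1 below is weak merging [6], which also follows from [1] or [4]. Square roots of likelihood ratios go back to Kakutani [5] and are used for prediction in [14, 2]. Step 2 adapts the bound for products in factored MDPs [8]. Step 3 is the usual decomposition for optimistic algorithms [3, 8], and [7] combines a related recursion with Blackwell-Dubins for a different agent. Step 4 is the argument behind Ville's inequality [13]. Our contribution is their combination into an elementary proof, together with the corrected statement.

**Outline.** Section 2 fixes notation. Section 3 defines laws, proves the theorem and derives the error bound. Section 4 sums up.

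## 2 Background

We use the setting of [12].

### 2.1 General reinforcement learning

After the history $h_t$, the agent takes an action $a_t$ from a finite set and observes a vector $x=(x_1,\dots,x_m)$ of features from finite alphabets, so that $h_{t+1}=h_ta_tx$. One feature is the reward $r(x)\in[0,1]$. An environment $\nu$ gives a distribution $\nu(\cdot|h,a)$ of $x$ for every $h$ and $a$. A policy $\pi$ maps histories to actions. Together they define a measure $\nu(\cdot|\pi)$ on infinite histories. The true environment is $\mu$. We write $\mu\ll\nu$ if, for each $\pi$, every null set of $\nu(\cdot|\pi)$ is a null set of $\mu(\cdot|\pi)$.

Fix $0\le\gamma<1$. The value $V^\pi_\nu(h)\in[0,\frac1{1-\gamma}]$ is the expected discounted reward from running $\pi$ in $\nu$ starting at $h$, and $V^*_\nu:=\max_\pi V^\pi_\nu$. With $a=\pi(h)$, the Bellman equation reads

$$V^\pi_\nu(h)=\sum_x\nu(x|h,a)\,\big[r(x)+\gamma V^\pi_\nu(hax)\big].$$

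For distributions on a finite set, let $d(p,q):=\frac12\sum_x|p(x)-q(x)|$. The expectations under $p$ and $q$ of a function with values in $[0,M]$ differ by at most $M\,d(p,q)$. Applying the same random map to $p$ and $q$ does not increase $d$. Applying Cauchy-Schwarz to $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ gives

$$\sum_x\sqrt{p(x)q(x)}\le1-\tfrac12d(p,q)^2. \tag{1}$$

### 2.2 Optimistic agents

**Definition 1 (Optimistic agent).** *For a class $\Xi$ of environments, let*

$$U(h):=\max_\pi\max_{\nu\in\Xi}V^\pi_\nu(h).$$

*A policy $\tilde\pi$ is optimistic for $\Xi$ if, at every $h$, we have $\tilde\pi(h)=\pi(h)$ for some pair $(\pi,\nu)$ attaining $U(h)$.*

The maximizing pair may change at every step, and ties may be broken in any way. Probabilities and expectations refer to $P:=\mu(\cdot|\tilde\pi)$, and $\mathbb E_t$ is expectation given $h_t$. For any environment $\nu$ we abbreviate $\nu_t:=\nu(\cdot|h_t,a_t)$, where $a_t=\tilde\pi(h_t)$.

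## 3 Environments generated by stochastic laws

**Definition 2 (Laws and generated environments).** *A stochastic law $\tau$ assigns to each $(h,a)$ a block $J\subseteq\{1,\dots,m\}$, possibly empty, and a distribution of the features in $J$. A tiling at $(h,a)$ is a set of laws whose blocks are nonempty and partition $\{1,\dots,m\}$. A set $\mathcal T$ of laws is complete if it contains a tiling at every $(h,a)$. The class $\Xi(\mathcal T)$ consists of the environments that equal, at each $(h,a)$, the product of the laws in some such tiling.*

A prediction that occurs in no tiling has no effect on $\Xi(\mathcal T)$, so we replace its block by the empty set. This only weakens the hypotheses below. For finite $\mathcal T$ the maximum in Definition 1 exists, since a pair $(\pi,\nu)$ is given by a point in a product of finite sets and the value is continuous on this compact space.

**Definition 3 (Extensions and factors).** *An environment $\rho$ extends $\tau$ if, at each $(h,a)$, its marginal on the block of $\tau$ is the prediction of $\tau$. If that block is moreover independent of the other features under each $\rho(\cdot|h,a)$, then $\tau$ is a factor of $\rho$.*

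**Error analysis.** The largest one-step error in the class, and the dependence that tilings ignore, are

$$e_t:=\max_{\nu\in\Xi(\mathcal T)}d(\nu_t,\mu_t),\qquad \kappa_t:=\max\, d\Big(\bigotimes_i\mu_t|_{J_i},\ \mu_t\Big).$$

The second maximum is over tilings at $(h_t,a_t)$, with blocks $J_i$, and $\mu_t|_J$ denotes a marginal. The following is Theorem 2 of [12], with its tacit condition written out as (a) or (b).

**Theorem 1 (Convergence for stochastic laws).** *Let $\mathcal T$ be a finite complete set of laws and let $\tilde\pi$ be optimistic for $\Xi(\mathcal T)$. Assume that each $\tau\in\mathcal T$ has an extension $\rho^\tau$ with $\mu\ll\rho^\tau$, and that $U(h)\ge V^*_\mu(h)$ for all $h$. Assume also that either*

*(a) each $\tau$ is a factor of $\rho^\tau$, or*

*(b) $\kappa_t\to0$ almost surely.*

*Then $V^*_\mu(h_t)-V^{\tilde\pi}_\mu(h_t)\to0$ almost surely.*

*Proof.* **Step 1: $\delta^\tau_t:=d(\rho^\tau_t,\mu_t)\to0$ almost surely, for each $\tau$.** Let $Q:=\rho^\tau(\cdot|\tilde\pi)$ and $Z_t:=\sqrt{Q(h_t)/P(h_t)}$. By (1),

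$$\mathbb E_tZ_{t+1}=Z_t\sum_x\sqrt{\rho^\tau_t(x)\mu_t(x)}\le Z_t-\tfrac12Z_t(\delta^\tau_t)^2. \tag{2}$$

Taking expectations and telescoping gives $\mathbb E\sum_tZ_t(\delta^\tau_t)^2\le2Z_0=2$. Hence $Z_t(\delta^\tau_t)^2\to0$ almost surely, and it suffices to show that $\inf_tZ_t>0$ almost surely.

Let $N_c$ be the set of infinite histories with a prefix $h$ such that $Q(h)<cP(h)$. Summing over the shortest such prefixes gives $Q(N_c)\le c$. So $\bigcap_{c>0}N_c$ is $Q$-null, and therefore $P$-null. Outside this set, $\inf_tZ_t>0$.

**Step 2: $e_t\to0$ almost surely.** Let $\nu_t$ be the product of a tiling $\tau_1,\dots,\tau_k$ at $(h_t,a_t)$. Let $R_i$ be the random map that overwrites the block $J_i$ with a fresh draw from $\tau_i$. Overwriting every block turns any distribution $p$ into $\nu_t$, so

$$d(\nu_t,p)\le\sum_id(R_1\cdots R_ip,\ R_1\cdots R_{i-1}p)\le\sum_id(R_ip,p). \tag{3}$$

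In case (a), take $p=\mu_t$. Since $R_i$ leaves $\rho^{\tau_i}_t$ unchanged, both $R_i\mu_t$ and $\mu_t$ lie within $\delta^{\tau_i}_t$ of it. Thus $e_t\le2\sum_\tau\delta^\tau_t\to0$.

In case (b), take $p=\bigotimes_i\mu_t|_{J_i}$. Then $d(R_ip,p)=d(\rho^{\tau_i}_t|_{J_i},\mu_t|_{J_i})\le\delta^{\tau_i}_t$. The triangle inequality and maximization over tilings give

$$|e_t-\kappa_t|\le\sum_\tau\delta^\tau_t\to0. \tag{4}$$

**Step 3: one-step errors bound the loss.** Put $\Delta_t:=U(h_t)-V^{\tilde\pi}_\mu(h_t)$. Since $U\ge V^*_\mu\ge V^{\tilde\pi}_\mu$, it suffices to show that $\Delta_t\to0$. Let $(\pi,\nu)$ be the pair selected at $h_t$, and let $f(x):=r(x)+\gamma U(h_ta_tx)\in[0,\frac1{1-\gamma}]$. The Bellman equation and $V^\pi_\nu\le U$ give

$$U(h_t)=V^\pi_\nu(h_t)\le\sum_x\nu_t(x)f(x)\le\sum_x\mu_t(x)f(x)+\frac{e_t}{1-\gamma}.$$

Subtracting the Bellman equation for $V^{\tilde\pi}_\mu(h_t)$ leaves $\Delta_t\le\gamma\,\mathbb E_t\Delta_{t+1}+e_t/(1-\gamma)$. Since $\Delta_t$ is bounded, iteration yields

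$$\Delta_t\le\frac1{1-\gamma}\sum_{j\ge0}\gamma^j\,\mathbb E_te_{t+j}. \tag{5}$$

**Step 4: $\Delta_t\to0$ almost surely.** Fix $\varepsilon>0$ and $n$, and let $D_n:=(1-\gamma)^{-2}\sup_{s\ge n}e_s$. By (5), $\Delta_t\le\mathbb E_tD_n$ for $t\ge n$. Let $B_t$ be the event that $t$ is the first time from $n$ onwards with $\Delta_t>\varepsilon$. These events are disjoint and $B_t$ is determined by $h_t$, so

$$\varepsilon\,P(\exists t\ge n:\Delta_t>\varepsilon)\le\sum_{t\ge n}\mathbb E[1_{B_t}\Delta_t]\le\sum_{t\ge n}\mathbb E[1_{B_t}D_n]\le\mathbb ED_n.$$

By Step 2 and bounded convergence, $\mathbb ED_n\to0$. So for each $\varepsilon>0$, almost surely $\Delta_t>\varepsilon$ only finitely often. ■

**Relation to the original statement.** The proof in [12] starts from the premise that every environment in $\Xi(\mathcal T)$ dominates $\mu$. This premise implies (a), even if dominance is weakened to absolute continuity: take for $\rho^\tau$ a generated environment that uses $\tau$ wherever its block is nonempty.

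The central claim of that proof is that the members of $\Xi(\mathcal T)$ merge uniformly with $\mu$, which in particular gives $e_t\to0$. Step 1 and (4) use neither (a) nor (b), so under the remaining hypotheses $e_t\to0$ almost surely *if and only if* (b) holds. Theorem 1 therefore covers every instance in which that claim is true. Condition (b) is automatic if the features are independent given $(h,a)$, or if each law predicts all features or none.

Without (a) or (b), the conclusion can fail.

*Example 1 (Correct marginals do not suffice).* Let $0<\gamma<1$. The features are two bits and the reward. Under $\mu$, both bits copy a single fresh fair coin at each step. The action *pass* pays $\gamma/8$ at once. The action *bet* pays $1/2$ one step later if the two bits drawn in response to it differ. The reward is the sum of the payments due, so it is a function of $(h,a)$.

Let $\mathcal T$ consist of the three single-feature marginals of $\mu$. Each is extended by $\mu$ itself, so absolute continuity and dominance hold trivially. The only generated environment $\nu$ makes the bits independent. A pass is worth $\gamma/8$ in both environments, while a bet is worth $\gamma/4$ in $\nu$ and nothing in $\mu$. Hence $U\ge V^*_\mu$ everywhere, the optimist always bets, and almost surely

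$$V^*_\mu(h_t)-V^{\tilde\pi}_\mu(h_t)=\frac{\gamma}{8(1-\gamma)}\quad\text{for all }t.$$

The optimist still always bets if $\mu$ is added as a fourth law. So even assuming $\mu\in\Xi(\mathcal T)$ does not rescue the literal statement.

**Counting errors for dominant laws.** Under dominance the proof becomes quantitative.

**Theorem 2 (Expected error bound).** *In Theorem 1, assume that (a) holds or that $\kappa_t\equiv0$. Assume also that $\rho^\tau(\cdot|\tilde\pi)\ge c\,\mu(\cdot|\tilde\pi)$ for some $c>0$ and all $\tau$. Then for every $\varepsilon>0$, the expected number of times $t$ with $V^{\tilde\pi}_\mu(h_t)<V^*_\mu(h_t)-\varepsilon$ is at most*

$$\frac{4m\,|\mathcal T|\ln(1/c)}{\varepsilon^2(1-\gamma)^4}.$$

*Proof.* Now $Z_t\ge\sqrt c$. By (2) and $\ln y\le y-1$, we have $\mathbb E_t\ln(Z_{t+1}/Z_t)\le-\frac12(\delta^\tau_t)^2$. Telescoping gives the familiar bound $\sum_t\mathbb E(\delta^\tau_t)^2\le\ln(1/c)$; compare [2, Lemma 4]. A tiling has at most $m$ members, so (3) and the estimates after it give $e_t^2\le4m\sum_\tau(\delta^\tau_t)^2$. Apply Jensen's inequality to (5) with the weights $(1-\gamma)\gamma^j$ and sum over $t$:

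$$\sum_t\mathbb E\Delta_t^2\le\frac1{(1-\gamma)^4}\sum_t\mathbb Ee_t^2\le\frac{4m\,|\mathcal T|\ln(1/c)}{(1-\gamma)^4}.$$

Each time being counted contributes at least $\varepsilon^2$ to $\sum_t\Delta_t^2$. ■

## 4 Conclusions

An optimistic agent becomes optimal once its hypotheses predict the next observation well, provided its optimistic value never falls below the true optimal value. For classes generated by laws, a telescoping sum supplies this accuracy, so merging on the infinite future is not needed. Working one step ahead also identifies exactly when products of accurate laws are accurate, and gives an error bound for dominant laws.

## References

1. D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33(3):882–886, 1962.
2. M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 382(3):247–261, 2007.
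3. T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.
4. Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33(2):203–221, 1977.
5. S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49(1):214–224, 1948.
6. E. Kalai and E. Lehrer. Weak and strong merging of opinions. *Journal of Mathematical Economics*, 23(1):73–86, 1994.
7. Y. Kim and J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.
8. I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. In *NIPS*, 2014. arXiv:1403.3741.
9. P. Sunehag and M. Hutter. Optimistic agents are asymptotically optimal. In *AusAI'12*, volume 7691 of *LNAI*, pages 15–26. Springer, 2012.
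10. P. Sunehag and M. Hutter. Optimistic AIXI. In *AGI'12*, volume 7716 of *LNAI*, pages 312–321. Springer, 2012.
11. P. Sunehag and M. Hutter. Rationality, optimism and guarantees in general reinforcement learning. *Journal of Machine Learning Research*, 16:1345–1390, 2015.
12. P. Sunehag and M. Hutter. Using localization and factorization to reduce the complexity of reinforcement learning. In *AGI'15*. Springer, 2015.
13. J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, Paris, 1939.
14. V. G. Vovk. On a randomness criterion. *Soviet Mathematics Doklady*, 35:656–660, 1987.
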